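\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dcalc}{\ensuremath{\mathtt{d}}}
\newcommand{\LP}{\ensuremath{\lambda\mathrm{P}2}}
\newcommand{\CIC}{\ensuremath{\mathrm{CIC}}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Kind}{\mathsf{Kind}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\bool}{\mathsf{bool}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\AC}{\ensuremath{\mathsf{AC}}}
\newcommand{\RC}{\ensuremath{\mathsf{RC}}}
\newcommand{\FE}{\ensuremath{\mathsf{FE}}}
\newcommand{\FEp}{\ensuremath{\mathsf{FE}_0}}
\newcommand{\PI}{\ensuremath{\mathsf{PI}}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
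\newcommand{\El}{\mathsf{El}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\unfold}{\mathsf{unfold}}
\newcommand{\wn}{{\sim}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title[Choice and function extensionality imply proof irrelevance]
{Choice and function extensionality imply proof irrelevance\\ in impredicative type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The casting axioms of Weber's system \dcalc\ make every type logically equivalent to a small one.
Over an impredicative sort of propositions they yield the axiom of choice.
We show that choice and function extensionality together force all proofs of each proposition to be equal.
No classical logic, propositional extensionality or quotients are assumed.
The result holds already in second-order dependent type theory, with a choice scheme that allows propositions as witnesses.
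In the Calculus of Inductive Constructions relational choice suffices.
There, relational choice and function extensionality also imply the weak law of the excluded middle, and functional choice and function extensionality are inconsistent with an impredicative $\Set$.
Models show that choice, extensionality and impredicativity are each needed.
\end{abstract}

\maketitle

\section{Introduction and Overview}\label{overview}

This paper concerns two ways of making a quantified formula small enough to be quantified over.
The first is the impredicative product rule of pure type systems~\cite{Bar92}: $\Pi x{:}A.B$ is a proposition whenever $B$ is, however large $A$ may be.
The second appears in Weber's lambda-typed system \dcalc~\cite{Web20}.
That system has a constant $\tau$, which classifies propositions and data types, and it has existential types with both projections.
It cannot have the product rule, because it has $\tau:\tau$.
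Weber compensates with \emph{casting axioms}~\cite[Section~3.4]{Web20}, which in our notation provide for every type $A$
\[
\Box A:\tau,\qquad \mathsf{in}_A:A\to\Box A,\qquad \mathsf{out}_A:\Box A\to A .
\]
No equation relates $\mathsf{in}$ and $\mathsf{out}$.
Hence the paradox of impredicative strong sums~\cite{Coq86}, which uses the equations for the projections, does not apply.

Suppose that we give up $\tau:\tau$ and restore the product rule, so that $\tau$ becomes the usual impredicative sort $\Prop$.
Casting is then the principle known as indefinite description or global choice, and it implies the axiom of choice.
We ask whether it remains compatible with extensional reasoning about functions.

Choice is known to imply the excluded middle when enough extensionality is present~\cite{Dia75,GM78}.
In type theory it is enough to have extensionality of predicates~\cite{Rocq}, of quotients~\cite{Mai99}, or of the choice function~\cite{Car04}.
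The excluded middle and choice in turn imply \emph{proof irrelevance}, the statement that any two proofs of a proposition are equal~\cite{Coq90,BB96}.
If proof irrelevance is assumed, choice makes every equality decidable, by an argument of Werner~\cite{Rocq}.
Park~\cite{Par26} has recently shown that the full excluded middle still does not follow, which answers a question of Baillon et al.~\cite{BFKMP26}.

Extensionality of \emph{functions} has appeared to be of a different nature.
Together with choice it refutes the internal form of Church's thesis (see~\cite{For21}).
But extensional Martin-L\"of type theory has both principles and is constructive, and Heyting arithmetic in finite types with both is conservative over first-order Heyting arithmetic~\cite{Bee79}.

We show that impredicativity changes this.
Let \LP\ be second-order dependent type theory, and let \CIC\ be the Calculus of Inductive Constructions, the type theory of Rocq.
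\begin{itemize}
\item
In \LP\ with the choice scheme \AC, extensionality for functions between propositions is \emph{equivalent} to proof irrelevance (Theorem~\ref{main}).
The scheme allows several dependent arguments, and it allows propositions as witnesses.
Thus no model of \LP\ with extensional functions and a proposition with two distinct proofs validates \AC.
\item
In \CIC\ the same equivalence follows from relational choice.
Both statements are then also equivalent to the existence of a propositional truncation inside $\Prop$ (Theorem~\ref{trunc}).
\item
In \CIC, relational choice and function extensionality imply $a=b\vee a\neq b$ at every type, and $\neg p\vee\neg\neg p$ for every proposition $p$ (Corollary~\ref{wem}).
With functional choice and an impredicative $\Set$, function extensionality is contradictory (Corollary~\ref{impset}).
\end{itemize}
In the vocabulary of the Rocq library, \texttt{proof\_irrelevance} follows from \texttt{relational\_choice} and \texttt{functional\_extensionality}.
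To our knowledge these implications are new.
They are not statements about \dcalc\ itself: Section~\ref{noproduct} shows that casting causes no such collapse when, as in \dcalc, the product rule is absent.

The proof has three parts.
First, a known paradox is read as an existence statement.
While proving proof irrelevance, we may assume a true proposition $T$ and a false proposition $F$ that no function into a proposition can distinguish.

The second part is the new one.
Consider a proof of an existential statement whose witnesses are propositions.
If the statement stays provable whatever one of the witnesses is, we can switch that witness between $T$ and $F$ without changing the proof.
We use witnesses that describe two markers placed on three positions, where at least one marker must be in place.
We can walk from one position to another by putting down the second marker before lifting the first.
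So all these proofs are equal, and a choice function must return the same placement for each of them.
Two markers cannot cover three positions.
This gives a Diaconescu-style argument that decides negated propositions.

Third, that decision distinguishes $T$ from $F$, which finishes the proof.

Section~\ref{definition} fixes the systems and axioms, and Section~\ref{examples} derives the forms of choice that we use.
Section~\ref{properties} contains the proof and its consequences.
Section~\ref{related} shows that none of the three hypotheses can be omitted.

\section{Definition}\label{definition}

\subsection{Basic definitions}

\begin{defi}[Type systems]
\LP\ is the pure type system~\cite{Bar92} with sorts $\Prop$ and $\Kind$, the axiom $\Prop:\Kind$, and the product rules $(\Prop,\Prop)$, $(\Kind,\Prop)$ and $(\Prop,\Kind)$.
An expression of type $\Prop$ is a \emph{proposition}, and its elements are \emph{proofs}.

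\CIC\ contains \LP.
Of its further features we use the cumulative type universes, $\Sigma$-types, the types $\bool$ and $\mathsf{nat}$, and the inductively defined logical connectives with dependent elimination into $\Prop$.
\end{defi}

\begin{defi}[Logical operators]
In both systems we use the encodings
\begin{align*}
A\vee B&:=\Pi R{:}\Prop.(A\to R)\to(B\to R)\to R,\\
A\wedge B&:=\Pi R{:}\Prop.(A\to B\to R)\to R,\\
\exists y{:}B.\varphi&:=\Pi R{:}\Prop.(\Pi y{:}B.\varphi\to R)\to R,\\
a=b&:=\Pi Q{:}A\to\Prop.\,Q\,a\to Q\,b\qquad(a,b:A),
\end{align*}
together with $\bot:=\Pi R{:}\Prop.R$ and $\neg A:=A\to\bot$.
The injections into $A\vee B$ are $\inl$ and $\inr$.
In \LP, the domain of $\exists$ may be a proposition or a kind, and equality is available between proofs.
In \CIC\ both are available at all types.
\end{defi}

In \CIC\ each encoding is logically equivalent to its inductive counterpart.
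Our hypotheses and conclusions can therefore be read with either.

\begin{defi}[Irrelevant propositions, constant functions]
A proposition $A$ is \emph{irrelevant} if $\Pi a,b{:}A.\,a=b$.
A function $f:A\to B$ is \emph{constant} if $\Pi a,b{:}A.\,f\,a=f\,b$.
\end{defi}

\subsection{Axioms}

\begin{defi}[Axioms]
The principles we consider are listed in Table~\ref{axioms}.
In \AC, $\Delta$ is a finite sequence of declarations, $f\,\Delta$ applies $f$ to the declared variables, and $B$ and $\varphi$ may depend on these variables.
The scheme consists of the universal closures of all well-formed instances.
In particular $B$ may be $\Prop$.
The principles \FE\ and \RC\ are used only in \CIC, where $A$ and $B$ range over all types.
\end{defi}

\begin{table}[htb]
\fbox{\begin{minipage}{0.95\textwidth}
\[
\begin{array}{ll}
\PI&\Pi A{:}\Prop.\,\Pi a,b{:}A.\;a=b\\[1mm]
\FEp&\Pi A,B{:}\Prop.\,\Pi f,g{:}A\to B.\;(\Pi x{:}A.\,f\,x=g\,x)\to f=g\\[1mm]
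\FE&\Pi f,g{:}A\to B.\;(\Pi x{:}A.\,f\,x=g\,x)\to f=g\\[1mm]
\AC&(\Pi\Delta.\,\exists y{:}B.\,\varphi)\to\exists f{:}(\Pi\Delta.B).\,\Pi\Delta.\,\varphi[f\,\Delta/y]\\[1mm]
\RC&(\Pi x{:}A.\,\exists y{:}B.\,S\,x\,y)\to\exists S'.\;S'\subseteq S\,\wedge\,\Pi x{:}A.\,\exists!y{:}B.\,S'\,x\,y
\end{array}
\]
\end{minipage}}
\medskip
\caption{Proof irrelevance, function extensionality, functional choice and relational choice}\label{axioms}
\end{table}

\begin{defi}[Casting, truncation]
In \CIC, \emph{casting} provides for every type $A$ a proposition $\Box A$ and maps $\mathsf{in}_A:A\to\Box A$ and $\mathsf{out}_A:\Box A\to A$.

A \emph{truncation} is an operator $\|\cdot\|:\Prop\to\Prop$ such that, for every proposition $M$, the proposition $\|M\|$ is irrelevant, $M\to\|M\|$ holds, and $\|M\|\to(M\to D)\to D$ holds for every irrelevant proposition $D$.
\end{defi}

\section{Examples}\label{examples}

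We give three short deductions with these axioms.
The first relates casting to choice.
The other two are the only uses of choice in the proof of the main theorem.

\begin{rem}[Style of deductions]
Deductions are written in prose, but in Sections~\ref{examples} and~\ref{properties} they take place inside the type system.
Disjunctions and existential statements are eliminated only into propositions.
The indices $i,k,l,m,n$ range over fixed finite sets of numerals, so formulas and case distinctions indexed by them are finite abbreviations.
\end{rem}

\subsection{Casting and choice}

\begin{lem}[Casting implies choice]\label{cast.ac}
In \CIC, casting implies \AC, and \AC\ implies \RC.
\end{lem}
\begin{proof}
Let $X:=\Sigma y{:}B.\varphi$.
Since $\Box X$ is a proposition, a proof $h$ of $\exists y{:}B.\varphi$ yields
\[
\mathsf{out}_X\bigl(h\;(\Box X)\;(\lambda y.\lambda u.\,\mathsf{in}_X(y,u))\bigr):X .
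\]
Its two projections, abstracted over $\Delta$, give the function and the proof required by \AC.
For \RC, let $S'$ be the graph of a choice function.
\end{proof}

\subsection{Standard proofs of disjunctions}

Call $d:A\vee B$ \emph{standard} if $(\exists a{:}A.\,d=\inl\,a)\vee(\exists b{:}B.\,d=\inr\,b)$.
The encoded disjunction has no dependent elimination, and the following lemma replaces it.

\begin{lem}[Standardization]\label{std}
In $\LP+\AC$, and in \CIC\ without axioms, there exists
\[
s:\Pi A,B{:}\Prop.\;A\vee B\to A\vee B
\]
all of whose values are standard.
\end{lem}
\begin{proof}
By cases, $A\vee B$ implies that $A\vee B$ has a standard proof.
Apply \AC\ with $\Delta=(A:\Prop,\,B:\Prop,\,d:A\vee B)$.
In \CIC, let $s$ map $d$ to the inductive disjunction and back.
The result is standard by dependent case analysis on the intermediate proof.
\end{proof}

We omit the first two arguments of $s$.

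\subsection{Choosing propositions}

\begin{lem}[Choice of propositions]\label{choose}
Let $I$ be a type, which in \LP\ is required to be a proposition.
Let $E(x)$ and $\psi(x,\vec A)$ be propositions depending on $x:I$ and, in the second case, on finitely many variables $A_n:\Prop$.
Suppose that $\psi$ is preserved when each $A_n$ is replaced by a logically equivalent proposition, and that
\[
\Pi x{:}I.\;E(x)\to\exists\vec A.\,\psi(x,\vec A).
\]
Then, in $\LP+\AC$ and in $\CIC+\RC$, there exist $G_n:\Pi x{:}I.\,E(x)\to\Prop$ such that
\[
\Pi x{:}I.\,\Pi h{:}E(x).\;\psi(x,\vec G\,x\,h).
\]
\end{lem}
\begin{proof}
In $\LP+\AC$, apply \AC\ once for each $A_n$, with $\Delta=(x:I,\,h:E(x))$ and $B=\Prop$.

In $\CIC+\RC$, regard $\psi$ as a relation between $\Sigma x{:}I.E(x)$ and tuples of propositions.
Let $S'$ be the subrelation given by \RC, and put
\[
G_n\,x\,h:=\exists\vec A.\;S'\,(x,h)\,\vec A\,\wedge A_n .
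\]
If $\vec A$ is the unique tuple related to $(x,h)$, then $\psi(x,\vec A)$ holds and $G_n\,x\,h\leftrightarrow A_n$ for every $n$.
Hence $\psi(x,\vec G\,x\,h)$.
\end{proof}

\section{Properties}\label{properties}

\begin{rem}[Relative negation]
We want to prove \PI\ itself, not just its double negation.
We therefore use the goal in place of falsehood.
For a proposition $O$, write $\wn A$ for $A\to O$.
If $P$ has the form $\Pi\Delta.O$, then $\wn\wn P\to P$.
In Lemma~\ref{paradox} the proposition $O$ is arbitrary.
After that lemma, $O$ is \PI.
\end{rem}

\subsection{Indiscernible propositions}

The first lemma says that the proofs of a single proposition cannot encode all truth values.
It is essentially known.
It is a form of the paradox of Hurkens~\cite{Hur95}, as applied to retracts of $\Prop$ by Geuvers~\cite{Geu07} and to modal propositions by Spiwack~\cite{Rocq}.
We include a proof, following Coquand's variant of the paradox~\cite{Coq23}.

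\begin{lem}[No small coding of truth values]\label{paradox}
In \LP\ without axioms, let $O,B:\Prop$ and $j:\Prop\to B$ satisfy
\[
\Pi A,A'{:}\Prop.\;j\,A=j\,A'\to A\to\wn\wn A' .
\]
Then $O$ holds.
\end{lem}
\begin{proof}
For $b:B$ put $\El(b):=\Pi A{:}\Prop.\;b=j\,A\to\wn\wn A$.
The hypothesis gives $P\to\El(j\,P)$, and instantiation gives $\El(j\,P)\to\wn\wn P$.
Thus
\begin{equation}\label{decode}
\El(j\,P)\leftrightarrow P\qquad\text{whenever $P$ has the form $\Pi\Delta.O$.}
\end{equation}
For $X:\Prop$ abbreviate $HX:=(X\to B)\to B$.
For $f:X\to Y$ let $Hf:HX\to HY$ be $\lambda\Phi.\lambda q.\,\Phi\,(q\circ f)$.
Define
\begin{align*}
U&:=\Pi X{:}\Prop.\,(HX\to X)\to X&&:\Prop,\\
\fold&:=\lambda\Phi.\lambda X.\lambda f.\;f\,(H(\lambda u.\,u\,X\,f)\,\Phi)&&:HU\to U,\\
\unfold&:=\lambda u.\;u\,(HU)\,(H\,\fold)&&:U\to HU,
\end{align*}
and $\delta:=\fold\circ\unfold$.
Then $\unfold\,(\fold\,\Phi)\,q$ is $\beta$-convertible to $\Phi\,(q\circ\delta)$.
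For $u:U$ and $q:U\to B$, write $u\triangleright q$ for $\El(\unfold\,u\,q)$.
It follows that $\delta u\triangleright q$ and $u\triangleright(q\circ\delta)$ are convertible.
Put
\begin{align*}
P(u)&:=\Pi q.\;\El(q\,(\delta u))\to\wn(u\triangleright q),&q_0&:=\lambda u.\,j\,(P(u)),\\
Q(q)&:=\Pi u.\;\El(q\,u)\to\wn(u\triangleright q),&u_0&:=\fold\,(\lambda q.\,j\,(Q(q))).
\end{align*}
By~\eqref{decode} we have $\El(q_0\,u)\leftrightarrow P(u)$ and $u_0\triangleright q\leftrightarrow Q(q\circ\delta)$.
We obtain in turn:
\begin{enumerate}
\item[(i)] $P(u)\to P(\delta u)$. Given $q$, instantiate $P(u)$ with $q\circ\delta$.
\item[(ii)] $Q(q)\to Q(q\circ\delta)$. Given $u$, instantiate $Q(q)$ with $\delta u$.
\item[(iii)] $\El(q\,u_0)\to\wn Q(q)$. From $\El(q\,u_0)$ and $Q(q)$ we get $\wn(u_0\triangleright q)$, while (ii) gives $u_0\triangleright q$.
\item[(iv)] $Q(q_0)$. If $\El(q_0\,u)$, then $P(u)$, so $\El(q_0\,(\delta u))$ by (i). Instantiating $P(u)$ with $q_0$ gives $\wn(u\triangleright q_0)$.
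\item[(v)] $P(u_0)$. Given $q$, use (iii) for $q\circ\delta$.
\end{enumerate}
By (v) we have $\El(q_0\,u_0)$.
Now (iii) and (iv) yield $O$.
\end{proof}

From now on $O:=\PI$.
Let $\mathbf 3:=\Pi X{:}\Prop.\,X\to X\to X\to X$, with the three projections $\bar0,\bar1,\bar2:\mathbf 3$.

\begin{lem}[Basic properties of $O$]\label{basic}
The proposition $O$ is irrelevant.
If $k\neq l$, then $\bar k=\bar l$ implies $O$.
\end{lem}
\begin{proof}
Given $o,o':O$, we have $o\,O\,o\,o':o=o'$.
For the second claim let $a,b:A$.
Apply both sides of $\bar k=\bar l$ to $A$ and to three arguments, with $a$ in position $k$ and $b$ in the other positions.
This gives $a=b$.
\end{proof}

\begin{defi}[Indiscernibility]
$\Ind(T,F):=\Pi B{:}\Prop.\,\Pi f{:}\Prop\to B.\;f\,T=f\,F$.
\end{defi}

\begin{lem}[Indiscernibles may be assumed]\label{indisc}
To prove $O$, it suffices to prove it under the additional assumptions
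\[
T,F:\Prop,\qquad T,\qquad \wn F,\qquad \Ind(T,F).\tag{$*$}
\]
\end{lem}
\begin{proof}
Let $B_0:=\Pi B{:}\Prop.\,(\Prop\to B)\to B$ and $j\,C:=\lambda B.\lambda f.\,f\,C$.
Then $j:\Prop\to B_0$, and $j\,T=j\,F$ implies $\Ind(T,F)$.
A proof of $O$ under $(*)$ therefore gives the hypothesis of Lemma~\ref{paradox}.
\end{proof}

\begin{lem}[Separation]\label{separate}
Work in $\LP+\AC$ or in \CIC, and assume $(*)$.
Let $L(C)$ and $R(C)$ be propositions depending on $C:\Prop$.
If $\Pi C{:}\Prop.\,L(C)\vee R(C)$, $\wn L(T)$ and $\wn R(F)$ hold, then $O$ holds.
\end{lem}
\begin{proof}
Let $d$ prove the first hypothesis, and take $s$ from Lemma~\ref{std}.
Define $f:\Prop\to\mathbf 3$ by
\[
f\,C:=s\,(d\,C)\;\mathbf 3\;(\lambda u.\bar0)\;(\lambda v.\bar1).
\]
The proof $s\,(d\,T)$ is standard.
If it is a left injection, then $L(T)$ holds and we are done.
Otherwise $f\,T=\bar1$.
In the same way, either $R(F)$ holds and we are done, or $f\,F=\bar0$.
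In the remaining case $\Ind(T,F)$ gives $\bar1=\bar0$, and Lemma~\ref{basic} applies.
\end{proof}

\subsection{Deciding an equality among three points}

In Diaconescu's argument a choice function must return the same value on different proofs of an existential statement.
Proof irrelevance would guarantee this, but it is what we are trying to prove.
The next lemma constructs one existential statement for which the required equalities between proofs can be derived.

\begin{lem}[Three points]\label{three}
Work in $\LP+\AC$ or in $\CIC+\RC$, and assume $(*)$.
Let $I$ be a type, which in \LP\ is required to be a proposition.
Let $z_0,z_1,z_2:I$ and $D:\Prop$ satisfy the following conditions.
\begin{enumerate}
\item For all $k\neq l$, both $(z_k=z_l)\to D$ and $\wn(z_k=z_l)\to D$.
\item For a variable $M:\Prop$ there is a proposition $M^\circ$, a constant function $\eta:M\to M^\circ$, and a proof of $M^\circ\to(M\to D)\to D$.
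\end{enumerate}
Then $D$ holds.
\end{lem}
\begin{proof}
Note that $O\to D$, by the second half of (1).

\emph{Step 1: The existential statement.}
Let $\vec A=(A_{ik})$ be a matrix of six propositions, with rows $i\in\{0,1\}$ and columns $k\in\{0,1,2\}$.
One may read $A_{ik}$ as ``marker $i$ is on position $k$''.
For $x:I$, let $\varphi(x,\vec A)$ be the conjunction of
\begin{enumerate}
\item[(a)] $A_{ik}\to(x=z_k)\vee O$, for all $i$ and $k$;
\item[(b)] $A_{ik}\to A_{il}\to O$, for all $i$ and all $k\neq l$;
\item[(c)] the disjunction of all six $A_{ik}$.
\end{enumerate}
Put
\[
E(x):=\exists\vec A.\;\varphi(x,\vec A)^\circ .
\]
By impredicativity, $E(x)$ is a proposition.
Given $u:\varphi(x,\vec A)$, six existential introductions applied to $\eta\,u$ produce a proof of $E(x)$.
As $\eta$ is constant, different choices of $u$ give equal proofs.
We therefore denote this proof by $[\vec A]$, leaving $x$ and $u$ implicit.

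\emph{Step 2: Equalities between proofs of $E(x)$.}
For $C:\Prop$, let $\rho_k(C)$ be the row with $C$ in column $k$ and $F$ in the other two columns.
In particular $\rho_k(F)$ is the row $\rho:=(F,F,F)$, for every $k$.

Assume $x=z_k$ and $x=z_l$, where $k=l$ is allowed.
For a variable $C:\Prop$, both matrices
\[
(\rho_k(T),\rho_l(C))\qquad\text{and}\qquad(\rho_k(C),\rho_l(T))
\]
satisfy $\varphi(x,-)$.
Indeed, (a) holds for the entries in positions $(0,k)$ and $(1,l)$ by the two assumed equations, and for the other entries by $\wn F$.
Condition (b) holds because one of any two entries in a row is $F$.
Condition (c) holds because one entry is $T$.
Thus we have two functions of type $\Prop\to E(x)$, namely
\[
\lambda C.\,[\rho_k(T),\rho_l(C)]\qquad\text{and}\qquad\lambda C.\,[\rho_k(C),\rho_l(T)].
\]
Applying $\Ind(T,F)$ to each gives
\begin{equation}\label{walk}
[\rho_k(T),\rho]\;=\;[\rho_k(T),\rho_l(T)]\;=\;[\rho,\rho_l(T)].
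\end{equation}
The two functions justify the middle matrix by different proofs of (c).
This is where it matters that $\eta$ is constant.

For $r:x=z_k$ define $w_k(x,r):=[\rho_k(T),\rho]:E(x)$.
The required proof of $\varphi$ is the one above, with $l=k$ and $C=F$.
Equation~\eqref{walk} for the pairs $(k,l)$ and $(l,l)$ shows that
\begin{equation}\label{agree}
w_k(x,r)=w_l(x,r')\qquad\text{for all $r:x=z_k$ and $r':x=z_l$.}
\end{equation}

\emph{Step 3: Transfer.}
Let $h_m:=w_m(z_m,\mathsf{refl}):E(z_m)$.
We claim that, for every $G:\Pi x{:}I.\,E(x)\to\Prop$,
\begin{equation}\label{transfer}
z_m=z_n\;\to\;G\,z_m\,h_m\;\to\;G\,z_n\,h_n .
\end{equation}
Consider the predicate $Q(x):=\exists r{:}(x=z_m).\;G\,x\,(w_m(x,r))$.
From $G\,z_m\,h_m$ we get $Q(z_m)$, and hence $Q(z_n)$ by $z_m=z_n$.
So $G\,z_n\,(w_m(z_n,r))$ holds for some $r$.
By~\eqref{agree} we have $w_m(z_n,r)=h_n$, which proves the claim.

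\emph{Step 4: Choice.}
Let $\psi(x,\vec A):=(\varphi(x,\vec A)\to D)\to D$.
This proposition is preserved when entries of $\vec A$ are replaced by equivalent ones.
By (2), $E(x)$ implies $\exists\vec A.\,\psi(x,\vec A)$.
Lemma~\ref{choose} therefore provides six functions $G_{ik}$ with $\psi(x,\vec G\,x\,h)$ for all $x$ and $h$.
Write $A^m_{ik}:=G_{ik}\,z_m\,h_m$.
Our goal is $D$, so by using $\psi$ three times we may assume
\[
\varphi(z_m,\vec A^{\,m})\qquad\text{for }m=0,1,2 .
\]

\emph{Step 5: Counting.}
We distinguish cases according to the three instances of (c).
In each case we have, for each $m$, indices $i_m$ and $k_m$ and a proof of $A^m_{i_mk_m}$.

Suppose that $k_m\neq m$ for some $m$.
By (a), either $z_m=z_{k_m}$ or $O$, and both imply $D$.

Otherwise $k_m=m$ for all $m$.
There are three values of $m$ and two rows, so there are $m\neq n$ with $i_m=i_n=:i$.
We have $A^m_{im}$ and $A^n_{in}$.
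If $z_m=z_n$, then~\eqref{transfer} for $G_{im}$ gives $A^n_{im}$.
Together with $A^n_{in}$ and condition (b) for $\vec A^{\,n}$, this gives $O$.
We have shown $\wn(z_m=z_n)$, and $D$ follows by (1).
\end{proof}

\subsection{Proof irrelevance}

\begin{thm}[Choice and extensionality imply proof irrelevance]\label{main}
In $\LP+\AC$, and in $\CIC+\RC$, the principles \FEp\ and \PI\ are equivalent.
In particular, in \CIC, casting and \FEp\ imply \PI.
\end{thm}
\begin{proof}
\PI\ implies \FEp, because $A\to B$ is a proposition whenever $B$ is.
For the converse assume \FEp.
We must prove $O$, so by Lemma~\ref{indisc} we may assume $(*)$.
Take $s$ from Lemma~\ref{std}.
Fix $p:\Prop$ and put
\[
D:=\wn p\vee\wn\wn p,\qquad I:=p\to\mathbf 3,\qquad z_k:=\lambda u{:}p.\,\bar k .
\]
We check the two conditions of Lemma~\ref{three}.

(1) Let $k\neq l$.
If $z_k=z_l$, then $p$ implies $\bar k=\bar l$, so $\wn p$ holds by Lemma~\ref{basic}.
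Hence $(z_k=z_l)\to D$.
Conversely, assume $\wn p$.
Every $u:p$ then yields $O$, and thus $z_k\,u=z_l\,u$.
By \FEp\ we get $z_k=z_l$.
Therefore $\wn(z_k=z_l)$ implies $\wn\wn p$, and so implies $D$.

(2) We first show that $s$, at the type $D\to D$, is constant.
By Lemma~\ref{basic} and \FEp, both $\wn p$ and $\wn\wn p$ are irrelevant.
Let $d,d':D$.
The proofs $s\,d$ and $s\,d'$ are standard.
If they are injections on the same side, they are equal by irrelevance.
If they are injections on different sides, we have both $\wn p$ and $\wn\wn p$.
Then $O$ holds, and they are again equal.
Now put
\[
M^\circ:=(M\to D)\to D,\qquad \eta\,u:=\lambda f{:}M\to D.\;s\,(f\,u).
\]
For $u,u':M$, the functions $\eta\,u$ and $\eta\,u'$ agree on every argument.
By \FEp\ they are equal, so $\eta$ is constant.
The identity proves $M^\circ\to(M\to D)\to D$.

Lemma~\ref{three} gives $D$.
Since $p$ was arbitrary, we have $\Pi p{:}\Prop.\,\wn p\vee\wn\wn p$.
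Apply Lemma~\ref{separate} with $L(C):=\wn C$ and $R(C):=\wn\wn C$.
Its hypotheses $\wn L(T)$ and $\wn R(F)$ follow from $T$ and $\wn F$.
We conclude $O$.
The statement about casting follows by Lemma~\ref{cast.ac}.
\end{proof}

Lemma~\ref{three} does not mention extensionality.
It also shows that, given choice, the irrelevant propositions cannot be reflective among all propositions unless they are all of them.

\begin{thm}[Choice and truncation imply proof irrelevance]\label{trunc}
In $\CIC+\RC$, a truncation exists if and only if \PI\ holds.
\end{thm}
\begin{proof}
Under \PI\ the identity on $\Prop$ is a truncation.
Conversely, let $\|\cdot\|$ be a truncation, and assume $(*)$.
For $C:\Prop$ put
\[
L(C):=\|\wn(C=T)\|,\qquad R(C):=\|C=T\|,\qquad D:=L(C)\vee R(C).
\]
Since $O$ is irrelevant, truncations can be eliminated when the goal is $O$.
Hence $L(C)\to R(C)\to O$.
In the same way $\wn L(T)$ holds, and so does $\wn R(F)$, because $F=T$ and $T$ imply $F$.

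Let $I:=\Prop\times\Prop\times\Prop$, and let $z_k$ have $C$ in position $k$ and $T$ in the other positions.
For $k\neq l$, the equation $z_k=z_l$ is equivalent to $C=T$.
This gives condition (1) of Lemma~\ref{three}.

The inductive disjunction of $L(C)$ and $R(C)$ is irrelevant, by dependent case analysis: both disjuncts are irrelevant, and together they imply $O$.
It is logically equivalent to $D$.
So $M^\circ:=\|M\|$ satisfies condition (2).

Lemma~\ref{three} gives $\Pi C{:}\Prop.\,L(C)\vee R(C)$, and Lemma~\ref{separate} gives $O$.
\end{proof}

\subsection{Classical consequences}

Once \PI\ is available, known arguments apply.
The first step below is Werner's~\cite{Rocq}; a related argument appears in~\cite{KECA17}.

\begin{cor}[Weak excluded middle]\label{wem}
$\CIC+\RC+\FE$ proves $a=b\vee a\neq b$ for all elements $a,b$ of any type, and $\neg p\vee\neg\neg p$ for all propositions $p$.
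\end{cor}
\begin{proof}
By Theorem~\ref{main} we have \PI.
Let $Y:=\Sigma x.\,(x=a\vee x=b)$, with its evident elements $y_a$ and $y_b$.
Relate $(x,h):Y$ to $\true$ if $x=a$, and to $\false$ if $x=b$.
Take the subrelation given by \RC, and let $c_a$ and $c_b$ be its values at $y_a$ and $y_b$.
If $c_a=c_b$, then $a=b$.
If $c_a\neq c_b$, then $a\neq b$, because $a=b$ and \PI\ would give $y_a=y_b$.

For the second claim take $a:=\lambda u{:}p.\,\true$ and $b:=\lambda u{:}p.\,\false$.
By \FE, the equation $a=b$ is equivalent to $\neg p$.
\end{proof}

In particular, this theory proves that every Turing machine either does not halt or does not fail to halt.
With casting in place of \RC, the construction in Lemma~\ref{cast.ac} turns this into a closed term of type $\mathsf{nat}\to\bool$ that provably returns $\true$ exactly on the indices of the machines that do not halt.

The last step of the next corollary is the familiar conflict between an impredicative $\Set$ and informative classical logic~\cite{CPS03,Geu07}.

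\begin{cor}[Impredicative $\Set$]\label{impset}
\CIC\ with an impredicative sort $\Set$ containing $\bool$ is inconsistent with $\AC+\FE$.
\end{cor}
\begin{proof}
By Corollary~\ref{wem} and \AC\ there exists $j:\Set\to\bool$ such that $j\,A=\true$ is equivalent to $A\to\bot$.
Apply Lemma~\ref{paradox} with $\Set$ as the impredicative sort, with $B:=\bool$, and with the empty type as $O$.
Its hypothesis holds: if $j\,A=j\,A'$ and $A'$ is empty, then $A$ is empty.
\end{proof}

\section{Comparison to other systems and possible variations}\label{related}

We now argue in classical set theory, and remove the three hypotheses one at a time.
The models are known ones.

\subsection{Omitting choice}

In the model of the Calculus of Constructions in assemblies ($\omega$-sets), propositions are partial equivalence relations~\cite{LM91}.
Functions are extensional there, and $\bar0\neq\bar1$.
So \FEp\ alone does not imply \PI.
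It is also known that choice is not derivable in the Calculus of Constructions~\cite{Str92}.
Theorem~\ref{main} says more: \AC\ fails in \emph{every} model of \LP\ that validates \FEp\ and does not validate \PI.

\subsection{Omitting extensionality}

We use the full polyset model of \LP\ over the set $\Lambda$ of untyped $\lambda$-terms modulo $\beta$~\cite{Geu01,Geu26}.
Propositions denote arbitrary subsets of $\Lambda$, and kinds denote full set-theoretic function spaces.
Furthermore
\[
\sem{\Pi x{:}A.B}=\{t\mid t\,a\in\sem{B}_{x:=a}\text{ for all }a\in\sem A\},\qquad
\sem{\Pi y{:}K.B}=\bigcap_{v\in\sem K}\sem{B}_{y:=v}
\]
for a proposition $A$ and a kind $K$.
The soundness theorem states that the erasure of a proof of $A$ belongs to $\sem A$, under every valuation that respects the context.

\begin{prop}[Choice alone does not identify proofs]
$\LP+\AC$ does not prove \PI.
\end{prop}
\begin{proof}
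The set $\sem{\bar0=\bar1}$ is empty: take the predicate with value $\Lambda$ at $\bar0$ and $\emptyset$ elsewhere.
So $\sem{\PI}$ is empty, and it remains to show that each instance of \AC\ denotes a nonempty set.

Let $t$ belong to the premise of \AC, and let $\vec x$ be the proof variables of $\Delta$.
For every valuation of $\Delta$ we have $t\,\vec x\in\sem{\exists y{:}B.\varphi}$.

Suppose that $B$ is a kind.
Instantiate $R$ in the encoding of $\exists$ with $\bigcup_v\sem{\varphi}_{y:=v}$.
This shows that $t\,\vec x\,(\lambda u.u)\in\sem{\varphi}_{y:=v}$ for some $v\in\sem B$.
Choosing such a $v$ for each valuation defines a witness for $f$.
Hence $\lambda c.\,c\,(\lambda\vec x.\,t\,\vec x\,(\lambda u.u))$ belongs to the conclusion.

Suppose that $B$ is a proposition, and let $\pi:=\lambda y\,u\,c.\,c\,y\,u$.
Instantiate $R$ with the set of all $\pi\,b\,u$ such that $b\in\sem B$ and $u\in\sem{\varphi}_{y:=b}$.
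This shows that $t\,\vec x\,\pi$ is such a pair.
Hence
\[
\lambda c.\;c\;(\lambda\vec x.\,t\,\vec x\,\pi\,(\lambda y\,u.y))\;(\lambda\vec x.\,t\,\vec x\,\pi\,(\lambda y\,u.u))
\]
belongs to the conclusion.

Neither term depends on the parameters of the instance.
Abstracting over $t$ and the proof parameters therefore gives an element of the universal closure.
\end{proof}

\subsection{Omitting the product rule}\label{noproduct}

Finally we return to Weber's design, in which $\tau$ contains itself and the natural numbers but need not be closed under products.
The construction below is essentially Menni's generic proof for assemblies~\cite{Men03}.

\begin{prop}[Casting without the product rule]
Consider extensional Martin-L\"of type theory with $\Pi$-types, $\Sigma$-types and natural numbers.
Add a type $\tau$ with a decoding family $\El$, codes for the natural numbers and for $\tau$, and for every type $A$ a code $\Box A:\tau$ with maps $A\to\El(\Box A)$ and $\El(\Box A)\to A$.
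This theory has a model in which $0\neq1$ and every closed term of type $\mathsf{nat}\to\mathsf{nat}$ denotes a computable function.
\end{prop}
\begin{proof}
We extend the standard model in assemblies.
An assembly $A$ is a set in which each element $a$ has a nonempty set $r(a)\subseteq\mathbb N$ of realizers.
Types are families of assemblies, and terms are sections tracked by a partial recursive function.

Let the elements of $\tau$ be all sets of nonempty subsets of $\mathbb N$, together with two further points.
Every number realizes every element of $\tau$.
The two further points decode to the natural numbers and to $\tau$.
A set $S$ decodes to the assembly on $S$ in which each element is realized by its members.

Put $\Box A:=\{r(a)\mid a\in A\}$.
Let $\mathsf{in}_A$ be $a\mapsto r(a)$, and let $\mathsf{out}_A$ be a section of this surjection, chosen once for each assembly $A$ by global choice in the metatheory.
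Both maps are tracked by the identity, uniformly in $A$.
The definitions are pointwise in the context, so they commute with substitution.
\end{proof}

\subsection{Limits of the result}

Corollary~\ref{wem} stops short of the excluded middle.
Park~\cite{Par26} gives a model of extensional type theory with an impredicative $\Prop$, global choice, universes and inductive families in which the excluded middle is refuted, so that stronger conclusion does not hold in this setting.
His model validates proof irrelevance, and Theorem~\ref{main} shows that this is unavoidable.

Lemma~\ref{three} chooses propositions over a domain whose equality is not known to be decidable.
We do not know whether choice restricted to the domain of natural numbers, together with function extensionality, already implies proof irrelevance.

\end{document}
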